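# Collapse onto a Single Task in Noise-Corrected Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-corrected multi-task regression minimizes a non-convex loss over one ball shared by all $M$ datasets. We ask whether a single dataset can take over this ball. We study independent Gaussian tasks with $n$ samples and $p$ wavelet coefficients, well-conditioned covariances, non-vanishing noise, and a signal spread over $k$ shared coefficients, where $k+\log p=o(n)$, $n\le p^{1-c_0}$ and $\log M=o(\log p)$. The critical sample size for the global optimum has order $kM^{2/q-1}\log p$ under the $L_{1,q}$ penalty and $kM^{1/3}\log p$ under the group bridge. Well below it, no choice of radius and penalty level improves asymptotically on the zero estimate. For isotropic images with noise-to-signal ratio $\nu$, equal signal magnitudes, $q<\infty$ and $M\to\infty$, the transition occurs exactly at $n^*=2\nu(1+\nu)kM^{2/q-1}\log(p/n)$. As $n$ falls below $n^*$, the optimum over the ball of true radius jumps from consistency to an estimate concentrated on one task. The best relative error over all tuning parameters is $(n^*-n)_+/(n^*+n)+o_P(1)$. For the group lasso, constraining each task separately removes the collapse.

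## 1. Introduction

Imaging studies often produce several related datasets, each with few subjects and many voxels. Grouped penalties let these datasets share the work of locating the relevant coefficients, and the gain is well understood when the covariates are observed exactly. Lounici et al. (2011) showed that the group lasso divides the logarithmic cost of the dimension among the tasks. Obozinski et al. (2011) found thresholds for support recovery. With independent designs and a common support, Wang et al. (2013) showed that the threshold per task falls by a factor equal to the number of tasks. Pooling can also cost a constant factor when the supports overlap little (Negahban and Wainwright, 2011).

Noise in the covariates calls for a correction of the Gram matrix, which makes it indefinite in high dimensions. Loh and Wainwright (2012, 2015) restored stability with a norm constraint and proved error bounds under restricted eigenvalue conditions. Convex alternatives are due to Belloni et al. (2017) and Datta and Zou (2017), and Wu et al. (2020) treated sparse low-rank multi-response models. The work closest to ours is Ma and Kundu (2021), who brought the constrained approach to multi-task scalar-on-image regression. They add the corrected losses of $M$ tasks and minimize over a single $L_{1,q}$ or group bridge ball. They give sufficient conditions for the accuracy of the global optimum, and their Remark 3.3 reads the bounds as improving with $M$.

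This construction has a feature that neither of its ingredients has alone. The radius must grow with $M$ to contain all the true coefficients, yet every task has directions of negative curvature and may spend the whole radius on them. Can one task take over the ball, and at what sample size? To our knowledge the question has not been raised. Restricted eigenvalue conditions cannot settle it, since they are only sufficient.

This article makes three contributions, for independent Gaussian tasks in the regime of Section 2. First, for signals spread over a common support, we find the order of the critical sample size under every $L_{1,q}$ penalty and the group bridge. The lower bound holds for all tuning parameters at once. The critical size grows polynomially with $M$ under the group bridge and when $q<2$, and it does not fall with $M$ under the group lasso. Second, for isotropic images, $q<\infty$ and $M\to\infty$, we reduce the non-convex problem to a deterministic problem in one variable. For signals of equal magnitude this gives the exact threshold and the exact error under optimal tuning. We know of no earlier exact limit for this estimator. Third, two short results show that the failure belongs to the global optimum over the shared ball and is not a limitation of the data.

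Section 2 sets out the model, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2. Multi-task learning with a Shared Radius

We work in orthonormal wavelet coordinates. For task $m=1,\dots,M$ and subject $i=1,\dots,n$ we observe
$$y_{mi}=c_{mi}^T\eta_m^0+\epsilon_{mi},\qquad w_{mi}=c_{mi}+u_{mi},$$
where $c_{mi}\sim N_p(0,\Sigma_m)$, $u_{mi}\sim N_p(0,\Sigma_u)$ and $\epsilon_{mi}\sim N(0,\sigma_m^2)$ are all independent, and $\Sigma_u$ is known. Let $W_m$ have rows $w_{mi}^T$, and put
$$A_m=\Sigma_m+\Sigma_u,\qquad \hat\Gamma_m=W_m^TW_m/n-\Sigma_u,\qquad \hat\gamma_m=W_m^Ty_m/n.$$

We regard $\eta$ as a $p\times M$ matrix with columns $\eta_m$, rows $\eta_{(j)}$ and Frobenius norm $\|\eta\|$. The $L_{1,q}$ penalty and the group bridge (Huang et al., 2009) are
$$\rho_q(\eta)=\sum_j\|\eta_{(j)}\|_q\quad(1\le q\le\infty),\qquad \rho_B(\eta)=\sum_j\|\eta_{(j)}\|_1^{1/2}.$$
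With $Q(\eta)=\sum_m\eta_m^T\hat\Gamma_m\eta_m$, the criterion of Ma and Kundu (2021) is
$$\min_{\rho(\eta)\le R}\ \mathcal L(\eta)+\lambda\rho(\eta),\qquad \mathcal L(\eta)=\tfrac12Q(\eta)-\sum_m\hat\gamma_m^T\eta_m.\tag{1}$$

**Definition 2.1.** (tuned error) The relative error of $\hat\eta$ is $\|\hat\eta-\eta^0\|/\|\eta^0\|$. The tuned error $\mathcal E_\rho$ is its infimum over all $\lambda\ge0$, all $R\ge0$ and all global optima of (1).

The infimum is taken after seeing the data and the truth, so a lower bound on $\mathcal E_\rho$ applies to every tuning rule, including cross validation. The choice $R=0$ shows that $\mathcal E_\rho\le1$.

Limits are taken as $n\to\infty$. The exponent $q$ and the positive constants $\alpha,K,c_0,\nu$ are fixed. We write "w.h.p." for "with probability tending to one", and set
$$L=\log(p/n),\qquad \Lambda=\sqrt{(M+\log p)/n}.$$
Each result uses some of the following conditions.

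*(C1)* For all $m$, $\lambda_{\min}(\Sigma_m)\ge\alpha$, $\lambda_{\max}(A_m)\le K^2$, $\sigma_m\le K$ and $\|\eta_m^0\|_2\le K$. The set $S$ of nonzero rows of $\eta^0$ has size $k\ge1$.

*(C2)* $k+\log p=o(n)$, $n\le p^{1-c_0}$ and $\log M=o(\log p)$.

*(C3)* $\max_j(\Sigma_u)_{jj}\ge\alpha$, $\|\eta^0\|^2\ge\alpha M$, and $|\eta^0_{mj}|\le Kk^{-1/2}$ for all $m,j$.

*(C4)* $\Sigma_m=I$ for all $m$, and $\Sigma_u=\nu I$.

Condition (C1) allows unstructured covariances that differ across tasks. Condition (C2) allows polynomial or much faster growth of $p$, and implies $L\asymp\log p$. Condition (C3) asks for one noisy coordinate and a signal spread over its support. Condition (C4) is the design used in Section 4.1 of Ma and Kundu (2021).

## 3. Collapse of the Global Optimum

The source of the collapse is the following property of a single task.

**Lemma 3.1.** (negative curvature) *Assume (C1), (C2) and $(\Sigma_u)_{11}\ge\alpha$. Let $N\le n$ be integers with $NL/n\to\infty$. There is a random $\theta\in\mathbb R^p$ with $\|\theta\|_1=1$ and at most $N+1$ nonzero entries such that*
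$$\theta^T\hat\Gamma_1\theta\le-\{1-o_P(1)\}\,\tau,\qquad \tau=2\lambda_{\min}(A_1)\frac{(\Sigma_u)_{11}}{(\Sigma_1)_{11}}\cdot\frac Ln .$$
*Under (C4), $\tau=2\nu(1+\nu)L/n$.*

Spending an $L_{1,q}$ radius $R$ on this direction lowers $2\mathcal L$ by about $\tau R^2$. Fitting all tasks correctly lowers it by an amount of order $M$, and needs $R^2\asymp kM^{2/q}$. The theorems below show that this comparison decides the behavior of the estimator.

### 3.1. Critical sample sizes under general covariances

Let $n_\rho=kM^{2/q-1}\log p$ when $\rho=\rho_q$, and $n_\rho=kM^{1/3}\log p$ when $\rho=\rho_B$.

**Theorem 3.1.** (critical sample size) *Assume (C1)–(C3), and let $\rho$ be $\rho_B$ or $\rho_q$ with $1\le q\le\infty$.*

*(a) If $n/n_\rho\to\infty$, the largest relative error among the global optima of (1) with $\lambda=0$ and $R=\rho(\eta^0)$ tends to $0$ in probability.*

*(b) If $n/n_\rho\to0$, then $\mathcal E_\rho\to1$ in probability. For $\rho_B$ this also holds when the constraint in (1) is replaced by $\rho_1(\eta)\le R^2$.*

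The last variant is the one Ma and Kundu (2021) implement. The table compares $n_\rho$ with the sample sizes required by their Theorems 3.1 and 3.2, taking the usual restricted eigenvalue tolerance of order $(\log p)/n$.

| Penalty | Required in Ma and Kundu (2021) | Critical order, given (C2) |
|---|---|---|
| Group bridge | $k^3M\log p$ | $kM^{1/3}\log p$ |
| $L_{1,q}$ | $kM^{3-2/q}\log p$ | $kM^{2/q-1}\log p$ |
| Group lasso | $kM^2\log p$ | $k\log p$ |

**Remark 3.1:** Separate corrected lasso fits are consistent when $n\gg k\log p$ (Loh and Wainwright, 2012). So for $M\to\infty$, under the group bridge or $q<2$, there are sample sizes at which separate fits succeed and the joint fit is no better than zero. This happens even if all tasks have the same coefficients.

### 3.2. Exact limits under isotropic images

Let $\Pi(r)$ be the Euclidean projection of $\eta^0$ onto $\{\rho_q\le r\}$. With $\tau=2\nu(1+\nu)L/n$, define
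$$F_R(t)=\|\Pi(R-t)-\eta^0\|^2-\tau t^2,\qquad 0\le t\le R.$$
Here $t$ is the part of the radius diverted from the signal. The next result does not need (C3).

**Theorem 3.2.** (structure of the global optimum) *Assume (C1), (C2), (C4), $1\le q<\infty$ and $M\to\infty$. Let $\bar R$ be deterministic with $\tau\bar R^2=O(M)$. If $q>2$, assume also that $\bar R^2=o(nM^{2/q})$. Let $\hat\eta$ minimize $\mathcal L$ over $\{\rho_q\le R\}$, and put $\hat t=\sum_{j\notin S}\|\hat\eta_{(j)}\|_q$. Then there is a task $\hat m$ such that*
$$F_R(\hat t)=\min F_R+o_P(M),$$
$$\sum_{m\ne\hat m}\|\hat\eta_m-\Pi(R-\hat t)_m\|_2^2=o_P(M),\qquad \|\hat\eta_{\hat m}\|_2^2=(1+\nu^{-1})\,\tau\hat t^{\,2}+o_P(M).$$
*The remainders are uniform over $R\le\bar R$ and over all minimizers.*

Thus the optimum consists of a shrunken copy of the truth and at most one inflated task. Penalized optima are covered as well, because any optimum $\hat\eta$ of (1) minimizes $\mathcal L$ over $\{\rho\le\rho(\hat\eta)\}$. For signals of equal magnitude the one-variable problem has a closed form solution.

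**Corollary 3.1.** (exact threshold and tuned error) *Assume (C1), (C2), (C4), $1\le q<\infty$ and $M\to\infty$. Let $|\eta_{mj}^0|=k^{-1/2}$ for all $m$ and all $j\in S$, and put*
$$n^*=2\nu(1+\nu)\,kM^{2/q-1}\log(p/n).$$

*(a) Take $\lambda=0$ and $R=\rho_q(\eta^0)$, and suppose $n^*/n\to\phi\in(0,\infty)$. If $\phi<1$, the relative error tends to $0$ in probability. If $\phi>1$, then $\sum_{m\ne\hat m}\|\hat\eta_m\|_2^2=o_P(M)$, and the squared relative error tends to $1+(1+\nu^{-1})\phi$ in probability.*

*(b) Without any assumption on $n^*/n$,*
$$\mathcal E_{\rho_q}=\frac{(n^*-n)_+}{n^*+n}+o_P(1).$$

**Remark 3.2:** Below the threshold, the best tuning shrinks the radius just enough to prevent the collapse. It returns approximately $\{2n/(n^*+n)\}\eta^0$. The optimally tuned estimator is therefore attenuated towards zero, which is the bias the correction was meant to remove.

### 3.3. Computational consequences

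Call $\tilde\eta$ stationary on a convex set $\mathcal C$ if $\tilde\eta\in\mathcal C$ and
$$\langle\nabla\mathcal L(\tilde\eta),\tilde\eta-\eta\rangle\le\lambda\rho_2(\eta)-\lambda\rho_2(\tilde\eta)\quad\text{for all }\eta\in\mathcal C.$$

**Theorem 3.3.** (avoiding the collapse) *Assume (C1) and (C2), and let $\lambda=C_1\Lambda$ for a sufficiently large constant $C_1$. There is a constant $C$ such that, w.h.p.,*
$$\frac{\|\tilde\eta-\eta^0\|^2}{M}\le C\,\frac kn\Big(1+\frac{\log p}{M}\Big)\tag{2}$$
*in each of the following cases.*

*(a) $\tilde\eta$ is any stationary point on $\{\eta:\max_m\|\eta_m\|_2\le K\}$.*

*(b) (C4) holds, $R\ge\rho_2(\eta^0)$ is deterministic, and $\tilde\eta$ is the limit, which exists w.h.p., of*
$$\eta^{(0)}=0,\qquad \eta^{(i+1)}=\operatorname*{argmin}_{\rho_2(\eta)\le R}\ \tfrac12\|\eta-\eta^{(i)}+\nabla\mathcal L(\eta^{(i)})\|^2+\lambda\rho_2(\eta).$$

The rate (2) is the one Lounici et al. (2011) obtained for covariates without noise.

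**Remark 3.3:** Suppose (C1)–(C4) hold and $k(1+M^{-1}\log p)\ll n\ll k\log p$. The iteration in (b) then has a consistent limit, while every global optimum of the same criterion has relative error at least $1-o_P(1)$. Gradient methods are usually justified by showing that they approach the global optimum, as in Theorem 3.3 of Ma and Kundu (2021). In this range the algorithm is accurate and stays far from every global optimum.

## 4. Discussion

A side constraint for a non-convex loss is often treated as a technical safeguard. When several losses share it, it can determine the sample size. In the setting studied here, the group lasso is the boundary between the $L_{1,q}$ penalties for which additional tasks raise the critical size and those for which they lower it. Theorem 3.3(a) suggests pooling through the penalty and constraining each task separately.

The results are asymptotic, and we have not studied them numerically. The negative results concern global optima and do not imply that a local algorithm fails. We assumed Gaussian data and independent tasks, so repeated visits by the same subjects are not covered. The exact constant remains open for the group bridge and for general covariances.

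## Supplementary Materials

Constants $c,C$ depend only on the fixed parameters. An $o_P(1)$ variable is w.h.p. bounded by a deterministic null sequence, so on events of probability tending to one we may use deterministic $o(\cdot)$ terms. We write $\eta_S$ for $\eta$ with the rows outside $S$ set to zero. Define $s\in[2,\infty]$ by
$$\frac1s=\frac12-\frac1{\max(q,2)},$$
so that $\rho_2\le M^{1/s}\rho_q$. Under (C4) we take $\alpha\le\min(1,\nu)$.

### S1. Deviation bounds

**Lemma S1.** *Under (C1) and (C2), the following hold w.h.p.*

*(i) $\max_m\|y_m\|_2^2\le Cn$ and $\max_m\|(\hat\Gamma_m-\Sigma_m)_{SS}\|_{\rm op}=o(1)$.*

*(ii) Every row of $\nabla\mathcal L(\eta^0)$, and of the matrix with columns $\hat\gamma_m-\Sigma_m\eta^0_m$, has Euclidean norm at most $C\Lambda$.*

*Proof.* Part (i) follows from the standard tail bounds for chi-squared variables and Gaussian sample covariances, with a union bound, since $k+\log M=o(n)$.

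In (ii), column $m$ is, up to sign, $W_m^Te_m/n$ minus its mean, where $e_m=y_m-W_m\eta_m^0$ or $e_m=y_m$. The entries of $e_m$ are i.i.d. Gaussian with bounded variance, so $\max_m\|e_m\|_2^2\le Cn$ w.h.p. Regress each column of $W_m$ on $e_m$. Entry $(m,j)$ becomes
$$\kappa_{mj}(V_m/n-1)+G_{mj},$$
where $|\kappa_{mj}|\le C$ and the $V_m$ are independent $\chi_n^2$ variables. Given the $e_m$, the $G_{mj}$ are centered Gaussian, independent across $m$, with variances at most $K^2\|e_m\|_2^2/n^2$.

The sum $\sum_m(V_m/n-1)^2$ has mean $2M/n$ and variance $O(M/n^2)$. By Chebyshev's inequality it is at most $3\Lambda^2$ w.h.p. Gaussian concentration and a union bound over $j$ give $\max_j\|G_{(j)}\|_2\le C\Lambda$ w.h.p. ∎

Since $2\mathcal L(\eta)=\sum_m\{\|y_m-W_m\eta_m\|_2^2/n-\eta_m^T\Sigma_u\eta_m-\|y_m\|_2^2/n\}$, part (i) gives a constant $C_0$ such that, w.h.p.,
$$2\mathcal L(\eta)\ge-C_0M\quad\text{whenever }\|\eta\|\le2\|\eta^0\|.\tag{3}$$

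### S2. Proof of Lemma 3.1

We cancel part of one column of $W_1$ using the columns most correlated with it by chance. That Gaussian columns can reproduce a vector at small $\ell_1$ cost is the quotient property (Wojtaszczyk, 2010); see Wang et al. (2022) for sharp constants.

Drop the task index. For $j\ge2$ write column $j$ of $W$ as $\kappa_jW^{(1)}+\tilde W^{(j)}$, where $\kappa_j=A_{1j}/A_{11}$ and $\|\kappa\|_2\le C$. The matrix $\tilde W$ is independent of the first column $W^{(1)}$. Its row covariance $\tilde A$ is a Schur complement of $A$, so its spectrum lies in $[\lambda_{\min}(A),K^2]$. Put $e=W^{(1)}/\|W^{(1)}\|_2$ and $\zeta=\tilde W^Te$. Given $W^{(1)}$, we have $\zeta\sim N(0,\tilde A)$, independently of $(I-ee^T)\tilde W$.

Fix $\epsilon\in(0,1)$. In distribution $\zeta=\lambda_{\min}(A)^{1/2}g+\zeta'$, with $g$ standard normal and independent of $\zeta'$. Given $\zeta'$, the events $\{\zeta_j^2\ge2(1-\epsilon)\lambda_{\min}(A)L\}$ are independent. For large $n$ each has probability at least $e^{-(1-\epsilon/2)L}\gg n/p$. Hence at least $n$ of them occur w.h.p.

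Let $v_j=\operatorname{sign}(\zeta_j)/N$ on the $N$ coordinates with largest $|\zeta_j|$, and $v_j=0$ elsewhere. Put $b=\zeta^Tv/\sqrt n$. Since $\epsilon$ is arbitrary and $\|\zeta\|_\infty^2=O_P(\log p)$,
$$b^2\ge\{2-o_P(1)\}\lambda_{\min}(A)L/n,\qquad b=o_P(1),\qquad \|v\|_2^2=1/N=o_P(b^2).$$
Set $a=b\sqrt{A_{11}}/\Sigma_{11}$ and $\theta=(a+\kappa^Tv,\,-v)$. Then
$$W\theta=(a\|W^{(1)}\|_2-\sqrt n\,b)\,e-(I-ee^T)\tilde Wv.$$
By the independence noted above, the last term has squared norm $O_P(n/N)$. Therefore
$$\theta^T\hat\Gamma\theta=(a\sqrt{A_{11}}-b)^2-a^2(\Sigma_u)_{11}+o_P(b^2)=-b^2\frac{(\Sigma_u)_{11}}{\Sigma_{11}}+o_P(b^2).$$
Finally $\|\theta\|_1=1+o_P(1)$, and we normalize. ∎

### S3. Curvature across tasks

The next lemma limits how a loss of curvature can be distributed among the tasks. For $\delta\in(0,1)$ define vectors $a(\eta),b(\eta)\in\mathbb R_+^M$ by
$$a_m=\|A_m^{1/2}\eta_m\|_2,\qquad b_m=\big\{(1-\delta)a_m-\|W_m\eta_m\|_2/\sqrt n\big\}_+.$$
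Let $\bar\sigma^2=\max_{m,j}(A_m)_{jj}$, and let $\omega=2E\|g\|_s$ for $g\sim N(0,I_M)$. Then $\omega^2\le C(M^{2/s}+\log M)$.

**Lemma S2.** *Under (C1) and (C2) there is a sequence $\delta\to0$ such that, w.h.p., for all $\eta$ and all $\mu\in\mathbb R_+^M$,*
$$\langle\mu,b\rangle\le\frac{\bar\sigma\rho_q(\eta_{S^c})}{\sqrt n}\Big\{(1+\delta)\sqrt{2L}\,\|\mu\|_s+\omega\|\mu\|_2\Big\},\tag{4}$$
$$\langle\mu,b\rangle\le C\Lambda\rho_2(\eta)\|\mu\|_\infty.\tag{5}$$

We use the following theorem of Gordon (1985). Let $X_{iz},Y_{iz}$ be centered Gaussian processes on a finite product set, with $EX_{iz}X_{i'z'}\ge EY_{iz}Y_{i'z'}$ and equality whenever $i=i'$. Then for all real numbers $f_i$,
$$P(\max_zX_{iz}\ge f_i\ \text{for all }i)\ge P(\max_zY_{iz}\ge f_i\ \text{for all }i).$$
By monotone limits this extends to continuous processes and continuous $f$, with $i$ in a separable set and $z$ in a compact set. Its use for restricted eigenvalues follows Raskutti et al. (2010). The block processes below appear in Dhifallah and Lu (2021) and Akhtiamov et al. (2024).

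*Proof.* By a diagonal argument it suffices to treat a fixed $\delta$. Write $W_m=G_mA_m^{1/2}$ with $G_m$ standard Gaussian. For $i=(\eta,\mu)$ put $h_m=\mu_mA_m^{1/2}\eta_m$. For unit vectors $z_1,\dots,z_M\in\mathbb R^n$ define
$$X=\sum_m\big(z_m^TG_mh_m+\gamma_m\|h_m\|_2\big),\qquad Y=\sum_m\big(\|h_m\|_2\,\xi_m^Tz_m+g_m^Th_m\big),$$
where $\gamma_m\in\mathbb R$, $\xi_m\in\mathbb R^n$ and $g_m\in\mathbb R^p$ are independent standard Gaussians. The difference of the covariances is
$$\sum_m(1-z_m^Tz_m')\big(\|h_m\|_2\|h_m'\|_2-h_m^Th_m'\big)\ge0,$$
and it vanishes when $i=i'$. With $\zeta_m=A_m^{1/2}g_m$,
$$\max_zX=\sum_m\mu_m(\|W_m\eta_m\|_2+\gamma_ma_m),\qquad \max_zY=\sum_m\mu_m(\|\xi_m\|_2a_m+\zeta_m^T\eta_m).$$

Each row of $\zeta$ has the form $\zeta_{(j)}=D_j\bar g_j$, where $\bar g_j\sim N(0,I_M)$ and $D_j$ is diagonal with entries in $[0,\bar\sigma]$. Let $x=(1+\delta)\sqrt{2L}$. Call row $j$ regular if $\bar g_j=g'+g''$ with $\|g'\|_2\le x$ and $\|g''\|_s\le\omega$. The set $\{\|g\|_s\le\omega\}$ has probability at least $1/2$. By Gaussian isoperimetry, the set $T$ of irregular rows satisfies
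$$E|T|\le pe^{-x^2/2}\le np^{-2\delta c_0}.$$
Also $\max_{m,j}\zeta_{mj}^2=O_P(\log p)$ and $\max_m\|\zeta_{m,S}\|_2^2=O_P(k+\log p)$. Hence $\max_m\|\zeta_{m,S\cup T}\|_2=o_P(\sqrt n)$, and these rows contribute $o_P(\sqrt n)\langle\mu,a\rangle$ to $\max_zY$, uniformly in $(\eta,\mu)$.

For a regular row, Hölder's inequality with exponents $2$, $s$ and $\max(q,2)$ gives
$$\Big|\sum_m\mu_m\zeta_{mj}\eta_{mj}\Big|\le\bar\sigma\|\eta_{(j)}\|_q\,(x\|\mu\|_s+\omega\|\mu\|_2).$$
Since $\min_m\|\xi_m\|_2\ge\{1-o_P(1)\}\sqrt n$, we obtain w.h.p., for all $(\eta,\mu)$,
$$\max_zY\ge(1-\delta/2)\sqrt n\,\langle\mu,a\rangle-\bar\sigma\rho_q(\eta_{S^c})(x\|\mu\|_s+\omega\|\mu\|_2).$$
The right side is deterministic, so Gordon's theorem gives the same bound for $\max_zX$. Moreover $\max_m|\gamma_m|\le\delta\sqrt n/2$ w.h.p. This proves (4) with the positive part omitted from $b_m$. Setting $\mu_m=0$ wherever $b_m=0$ proves (4).

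For (5), bound every row by $\|\mu\|_\infty\|\zeta_{(j)}\|_2\|\eta_{(j)}\|_2$ instead, and use $\max_j\|\zeta_{(j)}\|_2\le C\sqrt n\Lambda$ w.h.p. ∎

We record two consequences. We have $\eta_m^T\hat\Gamma_m\eta_m=\|W_m\eta_m\|_2^2/n-a_m^2+\eta_m^T\Sigma_m\eta_m$. The inequality $x^2-a^2\ge2a(x-a)$ shows that the first two terms sum to at least $-2\delta a_m^2-2a_mb_m$. For large $n$, therefore,
$$Q(\eta)\ge\tfrac34\alpha\|\eta\|^2-2\langle a,b\rangle.\tag{6}$$
Define $\varepsilon_q(\eta)\ge0$ by
$$\varepsilon_q(\eta)^2=\frac{(L+M^{2/s})\rho_q(\eta)^2}{nM}.$$
Taking $\mu=b$ in (4) gives $\|b\|_2^2\le CM\varepsilon_q(\eta)^2$. Since $\|a\|_2\le K\|\eta\|$, it follows from (6) that, w.h.p., for all $\eta$,
$$Q(\eta)\ge\tfrac12\alpha\|\eta\|^2-CM\varepsilon_q(\eta)^2.\tag{7}$$

### S4. Proof of Theorem 3.1

We use Hölder's inequality in the form
$$\sum_jx_j\le\Big(\sum_jx_j^{1/2}\Big)^{2/3}\Big(\sum_jx_j^2\Big)^{1/3},\qquad x_j\ge0.\tag{8}$$

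*Part (a).* Put $H=\hat\eta-\eta^0$. Optimality and Lemma S1 give
$$Q(H)\le C\Lambda\rho_2(H)\le C\Lambda M^{1/s}\rho_q(H)\le CM\varepsilon_q(H),$$
where the last step uses $s\ge2$. By (7), $x=\|H\|^2/M$ satisfies
$$x\le C\{\varepsilon_q(H)^2+\varepsilon_q(H)\}.\tag{9}$$

For the $L_{1,q}$ penalty, $\rho_q(H)\le2\rho_q(\eta^0)\le Ck^{1/2}M^{1/q}$. Hence $\varepsilon_q(H)^2\le C(n_\rho+k)/n\to0$.

For the group bridge, subadditivity gives $\rho_B(H)\le Ck^{3/4}M^{1/2}$, and (8) gives $\rho_2(H)\le\rho_B(H)^{2/3}\|H\|^{2/3}$. Thus $\varepsilon_2(H)^2\le C(n_\rho/n)x^{2/3}$. Now (9) with $q=2$ reads $x\le o(1)(x^{2/3}+x^{1/3})$, so $x\to0$. In both cases $\|\eta^0\|^2\ge\alpha M$ completes the proof.

*Part (b).* Relabel coordinates so that $(\Sigma_u)_{11}\ge\alpha$. Apply Lemma 3.1 with $N=n$ for $\rho_q$. For $\rho_B$ choose $N\le n$ with $n/L\ll N\ll kM^{1/3}$, which is possible because $n\ll n_\rho$.

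Let $t^2=2(C_0+1)M/\tau\asymp Mn/L$. Let $\eta'$ have first column $\pm t\theta$ and all other columns zero, with the sign chosen so that $\hat\gamma_1^T\eta'_1\ge0$. Then $2\mathcal L(\eta')\le-(C_0+1)M$ w.h.p. In the respective cases,
$$\rho_q(\eta')=t=o(k^{1/2}M^{1/q}),\qquad \rho_B(\eta')\le\sqrt{(N+1)t}\le CN^{3/4}M^{1/4}=o(k^{3/4}M^{1/2}).$$
In the bridge case we also have $\rho_1(\eta')=t=o(k^{1/2}M)$.

Fix $\epsilon\in(0,1)$, and let $\eta$ be any matrix with relative error at most $1-\epsilon$. Then $\|\eta\|\le2\|\eta^0\|$ and $\langle\eta,\eta^0\rangle\ge\epsilon\alpha M$. The entrywise bound in (C3) gives $\rho_1(\eta)\ge c\epsilon k^{1/2}M$, and so $\rho_q(\eta)\ge c\epsilon k^{1/2}M^{1/q}$. Apply (8) to $x_j=\|\eta_{(j)}\|_1$, for which $\sum_jx_j^2\le M\|\eta\|^2\le CM^2$. This yields $\rho_B(\eta)\ge c\epsilon^{3/2}k^{3/4}M^{1/2}$.

For large $n$, therefore, $\eta'$ has a smaller penalty than $\eta$ and is feasible whenever $\eta$ is. By (3) it also has a smaller loss. No such $\eta$ is a global optimum, whatever $\lambda$ and $R$ may be. ∎

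### S5. Proof of Theorem 3.2

Here $s>2$. The assumptions on $\bar R$ and (C2) give
$$\bar R^2L/n=O(M),\qquad \bar R^2(M^{2/s}+\log M)/n=o(M).\tag{10}$$
Since $M^{2/s-1}\to0$, these imply $\Lambda M^{1/s}\bar R=o(M)$. By Lemma S1, uniformly on $\{\rho_q\le\bar R\}$,
$$2\mathcal L(\eta)=Q(\eta)-2\langle\eta^0,\eta\rangle+o(M).\tag{11}$$
Together with (7) and $\mathcal L(\hat\eta)\le0$, this shows that $\|\hat\eta\|^2=O(M)$.

Clipping an entry to $[-|\eta^0_{mj}|,|\eta^0_{mj}|]$ increases neither $\rho_q$ nor the distance to $\eta^0$. Hence $|\Pi(r)_{mj}|\le|\eta^0_{mj}|$. In particular, $\Pi(r)$ is supported on $S$ and its columns have norm at most $K$.

*Upper bound.* Let $t$ minimize $F_R$, and take $\theta$ from Lemma 3.1 with $N=n$. Replace the first column of $\Pi(R-t)$ by $\pm t\theta$, with the sign that makes its inner product with $\eta_1^0$ nonnegative. The resulting $\eta'$ is feasible. By Lemma 3.1 and Lemma S1(i),
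$$Q(\eta')\le\|\Pi(R-t)\|^2-\tau t^2+o(M),\qquad \langle\eta^0,\eta'\rangle\ge\langle\eta^0,\Pi(R-t)\rangle-K^2.$$
So (11) gives
$$2\mathcal L(\hat\eta)+\|\eta^0\|^2\le\min F_R+o(M).\tag{12}$$

*Lower bound.* For the rest of this proof, $a$ and $b$ denote $a(\hat\eta)$ and $b(\hat\eta)$ divided by $\bar\sigma=\sqrt{1+\nu}$. Thus $a_m=\|\hat\eta_m\|_2$. Put $\beta=\hat t\sqrt{2L/n}$, so that $\beta=O(\sqrt M)$ and $\tau\hat t^{\,2}=\nu(1+\nu)\beta^2$. Apply (4) with $\mu=b$ and with $\mu=(1,\dots,1)$. Using (10) and $s>2$, we get
$$\|b\|_2\le\beta+o(\sqrt M),\qquad \|b\|_2^2\le\beta\|b\|_s+o(M),\qquad \|b\|_1=o(M).\tag{13}$$

By the definition of $b_m$, we have $\|W_m\hat\eta_m\|_2^2/n\ge(1+\nu)\{(1-\delta)a_m-b_m\}^2$. With $d_m=a_m-(1+\nu)b_m$, it follows that
$$Q(\hat\eta)\ge\sum_m\{(1+\nu)(a_m-b_m)^2-\nu a_m^2\}-o(M)=\|d\|_2^2-\nu(1+\nu)\|b\|_2^2-o(M).$$

Define $\chi_m=(d_m)_+\hat\eta_m/a_m$, with $\chi_m=0$ if $a_m=0$. Writing $d_-$ for the negative part of $d$, we have
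$$\|d\|_2^2=\|\chi\|^2+\|d_-\|_2^2,\qquad \|\hat\eta_m-\chi_m\|_2\le(1+\nu)b_m.\tag{14}$$
Hence $|\langle\eta^0,\hat\eta-\chi\rangle|\le C\|b\|_1=o(M)$.

Each column of $\chi$ is a shrunken column of $\hat\eta$, so $\rho_q(\chi_S)\le\rho_q(\hat\eta_S)\le R-\hat t$. Write $\Pi=\Pi(R-\hat t)$. Apply the projection inequality to $\chi_S$ and add $\|\chi_{S^c}\|^2$ to both sides. This gives
$$\|\chi-\eta^0\|^2\ge\|\Pi-\eta^0\|^2+\|\chi-\Pi\|^2.$$
Substituting these bounds in (11),
$$2\mathcal L(\hat\eta)+\|\eta^0\|^2\ge F_R(\hat t)+\|\chi-\Pi\|^2+\|d_-\|_2^2+\nu(1+\nu)(\beta^2-\|b\|_2^2)-o(M).\tag{15}$$

*Comparison.* By (12), (15) and the first bound in (13), each of
$$F_R(\hat t)-\min F_R,\qquad \|\chi-\Pi\|^2,\qquad \|d_-\|_2^2,\qquad \big|\beta^2-\|b\|_2^2\big|$$
is $o(M)$. The second bound in (13) and interpolation of norms now give
$$\|b\|_2^2\le\|b\|_2^{1+2/s}\|b\|_\infty^{1-2/s}+o(M).$$
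On the compact set $0\le y\le x\le C$, the continuous function $x^2-x^{1+2/s}y^{1-2/s}$ is nonnegative and vanishes only when $x=y$. Hence $\|b\|_2-\|b\|_\infty=o(\sqrt M)$.

Let $\hat m$ maximize $b_m$. Then $\sum_{m\ne\hat m}b_m^2=o(M)$, so (14) gives $\sum_{m\ne\hat m}\|\hat\eta_m-\Pi_m\|_2^2=o(M)$. Finally, $b_{\hat m}=\beta+o(\sqrt M)$ and
$$|d_{\hat m}|\le K+\|\chi-\Pi\|+\|d_-\|_2=o(\sqrt M).$$
Thus $a_{\hat m}^2=(1+\nu)^2\beta^2+o(M)=(1+\nu^{-1})\tau\hat t^{\,2}+o(M)$. None of the events or remainder bounds depended on $R$ or $\hat\eta$. ∎

### S6. Proof of Corollary 3.1

By passing to subsequences we may assume $n^*/n\to\phi\in[0,\infty]$. Theorem 3.1 covers the two endpoints, so let $0<\phi<\infty$.

Put $R_0=\rho_q(\eta^0)=k^{1/2}M^{1/q}$. Then $\|\eta^0\|^2=M$ and $\tau R_0^2/M=n^*/n$. Hölder's inequality gives $\langle\eta,\eta^0\rangle\le M\rho_q(\eta)/R_0$, and therefore $\Pi(rR_0)=\min(r,1)\eta^0$.

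Since $k=o(n)$, Theorem 3.2 applies with $\bar R=\bar rR_0$ for any fixed $\bar r$. Write $R=rR_0$ and $\hat t=\hat xR_0$. Uniformly in $r\le\bar r$, the point $\hat x$ minimizes
$$f_r(x)=(1-r+x)_+^2-\phi x^2,\qquad 0\le x\le r,$$
up to $o_P(1)$. The squared relative error is $g(r,\hat x)+o_P(1)$, where
$$g(r,x)=(1-r+x)_+^2+(1+\nu^{-1})\phi x^2.$$

For (a), note that $f_1(x)=(1-\phi)x^2$. So $\hat x\to0$ if $\phi<1$ and $\hat x\to1$ if $\phi>1$, and the claims follow from Theorem 3.2.

For (b), let $r^*=\min\{1,2/(1+\phi)\}$. If $r<r^*$ and $0<x\le r$, then
$$f_r(x)-f_r(0)=x\{2(1-r)-(\phi-1)x\}>0.$$
The relative error at such a radius tends to $1-r$. Thus $\mathcal E_{\rho_q}\le1-r^*+o_P(1)$, and $1-r^*=(\phi-1)_+/(\phi+1)$.

It remains to prove the lower bound when $\phi>1$. Choose $\bar r$ with $\phi\bar r^2>C_0+1$. An optimum of (1) with $\rho_q(\hat\eta)\ge\bar R$ has loss at most the minimum over $\{\rho_q\le\bar R\}$. By (12) it satisfies $2\mathcal L(\hat\eta)\le-\phi\bar r^2M+o(M)$, so by (3) its relative error exceeds $1$. Every other optimum is covered by Theorem 3.2 with $R=\rho_q(\hat\eta)$.

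The function $f_r$ is strictly concave, so its minimizers are endpoints. At $x=r$ we have $g\ge1$. The point $x=0$ is a minimizer only if $(1-r)_+^2\le1-\phi r^2$, which forces $r\le r^*$. Thus $g\ge(1-r^*)^2$ at every exact minimizer. The functions $g$ and $f_r(x)-\min f_r$ are continuous on the compact set $0\le x\le r\le\bar r$, so the same bound holds up to $o_P(1)$ at approximate minimizers. ∎

### S7. Proof of Theorem 3.3

Put $H=\tilde\eta-\eta^0$. As in Loh and Wainwright (2015), we test stationarity at $\eta^0$. With Lemma S1 this gives
$$Q(H)\le C\Lambda\rho_2(H)+\lambda\rho_2(H_S)-\lambda\rho_2(H_{S^c}).\tag{16}$$

*Part (a).* Here $a_m(H)\le2K^2$ for all $m$. Inequality (6), and (5) with $\mu=a$, give $Q(H)\ge\frac34\alpha\|H\|^2-C\Lambda\rho_2(H)$. For large $C_1$, (16) then yields
$$\tfrac34\alpha\|H\|^2\le2\lambda\rho_2(H_S)\le2\lambda\sqrt k\,\|H\|,$$
which implies (2).

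*Part (b).* We apply the restricted-problem idea of Wainwright (2009) to the iterates. Each update is a gradient step followed by a proximal map. This map is non-expansive and soft-thresholds all rows at a common level of at least $\lambda$. In particular, rows of norm at most $\lambda$ do not affect its output.

Let $\bar\eta^{(i)}$ be the iterates with rows outside $S$ forced to zero. They depend only on $(W_{m,S},y_m)_{m\le M}$. By Lemma S1(i), w.h.p. $\|I-(\hat\Gamma_m)_{SS}\|_{\rm op}\le1/2$ and $\|\hat\gamma_{m,S}\|_2\le C$ for all $m$. The restricted update is then a contraction with factor $1/2$, and
$$\|\bar\eta_m^{(i+1)}\|_2\le\tfrac12\|\bar\eta_m^{(i)}\|_2+C.$$
So the columns stay bounded, the residuals $e_m^{(i)}=y_m-W_m\bar\eta_m^{(i)}$ have norm at most $C\sqrt n$, and $\bar\eta^{(i)}$ is within $C\sqrt M2^{-i}$ of its limit. These constants do not depend on $\lambda$ or $R$.

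For $j\notin S$, entry $(m,j)$ of $\nabla\mathcal L(\bar\eta^{(i)})$ is $-\langle W_m^{(j)},e_m^{(i)}\rangle/n$. Under (C4), the column $W_m^{(j)}$ is independent of all the residuals. Let $i_0=\lceil\log_2n\rceil$. Gaussian concentration and a union bound show that, w.h.p., these rows have norm at most $C\Lambda$ for all $j\notin S$ and $i\le i_0$. Since $\max_{m,j}\|W_m^{(j)}\|_2\le C\sqrt n$ w.h.p., each row changes by at most $C\sqrt M/n\le C\Lambda$ after step $i_0$.

For large $C_1$ all these rows have norm at most $\lambda$, and induction gives $\eta^{(i)}=\bar\eta^{(i)}$. The limit is a fixed point, hence stationary on $\{\rho_2\le R\}$, and it is supported on $S$. Thus $Q(H)\ge\frac12\|H\|^2$, and (16) gives $\|H\|\le4\lambda\sqrt k$. ∎

## References

Akhtiamov, D., Bosch, D., Ghane, R., Varma, N. K., and Hassibi, B. (2024). A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.

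Belloni, A., Rosenbaum, M., and Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. *Journal of the Royal Statistical Society, Series B*, 79.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics*, 45.

Dhifallah, O. and Lu, Y. M. (2021). On the inherent regularization effects of noise injection during training. *International Conference on Machine Learning*.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50.

Huang, J., Ma, S., Xie, H., and Zhang, C.-H. (2009). A group bridge approach for variable selection. *Biometrika*, 96.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics*, 40.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16.

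Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Annals of Statistics*, 39.

Ma, X. and Kundu, S. (2021). Multi-task learning with high-dimensional noisy images. arXiv:2103.03370.

Negahban, S. and Wainwright, M. J. (2011). Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. *IEEE Transactions on Information Theory*, 57.

Obozinski, G., Wainwright, M. J., and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *Annals of Statistics*, 39.

Raskutti, G., Wainwright, M. J., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55.

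Wang, G., Donhauser, K., and Yang, F. (2022). Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *International Conference on Artificial Intelligence and Statistics*.

Wang, W., Liang, Y., and Xing, E. P. (2013). Sharp threshold for multivariate multi-response linear regression via block regularized Lasso. arXiv:1307.7993.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Foundations of Computational Mathematics*, 10.

Wu, J., Zheng, Z., Li, Y., and Zhang, Y. (2020). Scalable interpretable learning for multi-response error-in-variables regression. arXiv:2005.04914.
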